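# Nonparametric estimation for a linear parabolic SPDE in two space dimensions from an arbitrarily small window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear parabolic stochastic partial differential equation (SPDE) on the unit square. Its reaction coefficient is an unknown function of Sobolev smoothness $s>1$, constant near the boundary. One sample path is recorded at $N$ times, and only at the grid points of an open window, which may be arbitrarily small. When the covariance of the noise is a fractional power of the drift operator, a minimum contrast estimator recovers the reaction coefficient on the whole square at the rate $(\log N)^{-s}$. This is the exact minimax rate, also for a polynomially small dispersion parameter. Finite dimensional models are estimated at a parametric rate. When the covariance does not involve the reaction coefficient, consistent estimation outside the window is impossible. The main step is a stability estimate with the optimal exponent for recovering $V$ from the restriction of $(-\Delta+V)^{-\alpha}$ to the window.

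*Keywords:* fractional Calderón problem, high frequency data, minimax rate, small noise, $Q$-Wiener process.

## 1. Introduction

Let $D=(0,1)^2$, write $x=(y,z)$, and consider the SPDE
$$
\begin{aligned}
\mathrm dX_t(x)&=\{\theta_2\Delta+\theta_1\partial_y+\eta_1\partial_z+\theta_0(x)\}X_t(x)\,\mathrm dt+\epsilon\,\mathrm dW^Q_t(x),\quad (t,x)\in[0,1]\times D,\\
X_0&=\xi,\qquad X_t|_{\partial D}=0 .
\end{aligned}\tag{1.1}
$$
The dispersion parameter $\epsilon\in(0,1]$ is known and may tend to zero. The constants $\theta_1,\eta_1\in\mathbb R$ and $\theta_2>0$, the function $\theta_0$ and the initial value $\xi$ are unknown. We fix a non-empty open set $\mathcal O\subset D$, called the window, and observe
$$
X_{t_i}(x_j),\qquad t_i=i/N,\quad i=1,\dots,N,\qquad x_j=j/M\in\mathcal O,\quad j\in\mathbb Z^2. \tag{1.2}
$$

Equations of this type describe sea surface temperature anomalies, see Piterbarg and Ostrovskii [15]. There $\theta_0$ is a feedback coefficient which depends on the location, and dense records need not cover the whole region.

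For parametric inference from discrete observations of SPDEs, see Bibinger and Trabs [6], Hildebrandt and Trabs [11] and Tonaki et al. [17]. Ibragimov and Khas'minskii [12] estimated functional coefficients from complete observations with a small noise. For local measurements, see Altmeyer and Reiß [2], who estimate a varying diffusivity at the place of measurement, and Altmeyer et al. [3].

Our starting point is Tonaki, Kaino and Uchida [18], who studied (1.1) with a constant $\theta_0$ and $\mathcal O=D$. They used two noises. The covariance of their $Q_1$-Wiener process is the power $-\alpha$, $0<\alpha<1$, of the drift operator, as in the space-time Matérn models of Lindgren et al. [13]. The covariance of their $Q_2$-Wiener process does not contain $\theta_0$. From $n$ thinned time points they estimated $\theta_0$ at the rate $\epsilon\wedge n^{-1/2}$ for $Q_1$, and at the rate $\epsilon$ for $Q_2$. Refinements are given in [19, 20]. These estimators project the field onto an eigenfunction, so they need a constant $\theta_0$ and data on all of $D$.

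The rate $n^{-1/2}$ shows that, for $Q_1$, the quadratic variation carries information on the reaction coefficient. In this paper we show that the quadratic variation inside any window determines the whole function $\theta_0$, and we find the exact accuracy. For a ball $\Theta$ of $H^s$ coefficients which are constant near $\partial D$, and any window which misses an open part of the region where $\theta_0$ may vary,
$$
\inf_{\tilde\theta_0}\ \sup_{\theta\in\Theta,\ \xi}\ \mathbb E\|\tilde\theta_0-\theta_0\|_{L^2(D)}\asymp(\log N)^{-s},
$$
provided that $M$ grows polynomially in $N$ and $\epsilon^{-1}$ at most polynomially. Every finite dimensional model for $\theta_0$ is estimated at the rate $n^{-1/2}$ from any window. For $Q_2$ there is no consistent estimator, however small $\epsilon$ is.

The deterministic problem behind these results is to recover $V$ from $1_{\mathcal O}(-\Delta+V)^{-\alpha}1_{\mathcal O}$. That local data of a fractional operator determine remote coefficients is due to Ghosh et al. [10] and Feizmohammadi et al. [8]. Our contribution is the sharp quantitative statement, Theorem 3.2. Among related estimates, Rüland and Salo [16] obtained a logarithmic modulus with an unspecified exponent for $(-\Delta)^\alpha+V$. For a principal coefficient inside the fractional power, Baers and Rüland [4] obtained a double logarithm. Filippas and Oksanen [9] obtained a double logarithm for a potential from wave data on a half space. In the statistical Calderón problem, Abraham and Nickl [1] proved logarithmic upper and lower bounds with different exponents.

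Our proof uses waves generated in the window, as in geometric control theory (Bardos et al. [5]), and the fact that only finitely many directions on a flat torus can avoid an open set (cf. Burq and Zworski [7]). No control condition is imposed on the window: the missing directions are handled by counting lattice points. The lower bound uses angular oscillations in the manner of Mandache [14], with a symmetry that gives the sharp exponent for real coefficients.

Section 2 describes the model, and Section 3 states the results. Section 4 contains the statistical proofs. The stability estimate is proved in the Appendix.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(D)$, and $\|\cdot\|$ for its norm and for the operator norm. Let $L_V=-\Delta+V$ with the Dirichlet condition. Put $\nu=(\theta_1,\eta_1,\theta_2)$ and $\theta=(\theta_0,\nu)$, and let $-A_\theta$ be the operator in braces in (1.1). Then
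$$
A_\theta=\theta_2\,\rho_\nu^{-1}L_{V_\theta}\rho_\nu,\qquad 
\rho_\nu(x)=\exp\Big(\frac{\theta_1y+\eta_1z}{2\theta_2}\Big),\qquad 
V_\theta=\frac{\theta_1^2+\eta_1^2}{4\theta_2^2}-\frac{\theta_0}{\theta_2}. \tag{2.1}
$$

Fix known constants $\alpha\in(0,1)$, $s>1$, $b>1$, $\delta\in(0,1/2)$ and a compact set $\Xi\subset\mathbb R^2\times(0,\infty)$. With $D_\delta=[\delta,1-\delta]^2$, define
$$
\begin{aligned}
\mathcal V&=\{V:\ -2\pi^2+b^{-1}\le V\le b,\ \ V\text{ is constant on }D\setminus D_\delta\},\\
\mathcal V_s&=\{V\in\mathcal V:\ \|V\|_{H^s}\le b\},\qquad 
\Theta=\{\theta:\ \nu\in\Xi,\ V_\theta\in\mathcal V_s\}.
\end{aligned}
$$
The value of $V$ near the boundary is unknown, so constant reaction coefficients are included. The set $\Theta$ is compact in $C(\bar D)\times\Xi$.

Let $B_t$ be a cylindrical Brownian motion in $L^2(D)$, and let $\mu_0>-2\pi^2$. The two noises are
$$
W^{Q_1}_t=\rho_\nu^{-1}(\theta_2L_{V_\theta})^{-\alpha/2}B_t,\qquad 
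W^{Q_2}_t=\rho_\nu^{-1}(\mu_0-\Delta)^{-\alpha/2}B_t. \tag{2.2}
$$
For constant $\theta_0$ they are the processes of [18]. With $\mathsf A=\theta_2L_{V_\theta}$, the mild solution is
$$
X_t=\rho_\nu^{-1}\big(e^{-t\mathsf A}\rho_\nu\xi+\epsilon Z_t\big),\qquad 
Z_t=\int_0^te^{-(t-\tau)\mathsf A}\rho_\nu\,\mathrm dW^Q_\tau. \tag{2.3}
$$
For $Q_1$, the covariance operator of $Z_t$ and $Z_{t'}$ is
$$
\tfrac12\mathsf A^{-1-\alpha}\big(e^{-|t-t'|\mathsf A}-e^{-(t+t')\mathsf A}\big). \tag{2.4}
$$

For $V\in\mathcal V$ we have $L_V\ge b^{-1}$, and the domain of $L_V$ is $H^2\cap H^1_0$. By interpolation, $\mathscr D(L_V^\beta)=\mathscr D((-\Delta)^\beta)\subset H^{2\beta}$ for $0\le\beta\le1$, with uniformly equivalent norms. Since $H^{1+\alpha}\subset C^\alpha$,
$$
\mathbb E Z_t(x)^2\le C,\qquad \mathbb E|Z_t(x)-Z_t(x')|^2\le C|x-x'|^{2\alpha}. \tag{2.5}
$$
For two potentials we write $L_j=L_{V_j}$. With $c_\alpha=2\pi^{-1}\sin\pi\alpha$, the spectral theorem and the resolvent identity give
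$$
L_2^{-\alpha}-L_1^{-\alpha}=c_\alpha\int_0^\infty\sigma^{1-2\alpha}(L_1+\sigma^2)^{-1}(V_1-V_2)(L_2+\sigma^2)^{-1}\,\mathrm d\sigma. \tag{2.6}
$$

We use two conditions.

**[A1]** $\xi$ is deterministic and $\|\xi\|\le b$.

**[A2]** $N^{1/b}\le M\le N^b$ and $N^{-b}\le\epsilon\le1$.

Condition [A2] allows a fixed $\epsilon$. A polynomial lower bound on $\epsilon$ is also required in [18].

We thin the data in time. Let $n=\lfloor (N/8)\wedge M^\alpha\rfloor$ and $\Delta_n=N^{-1}\lfloor N/(4n)\rfloor$, and put $\tilde t_i=1-(2n-i)\Delta_n$ for $0\le i\le 2n$. Then $\Delta_n\asymp1/n$ and $\tilde t_i\ge1/2$. Fix an integer $\kappa\ge1+b^2/\alpha$. For $n\ge\kappa$, set
$$
\nabla_if=\sum_{l=0}^\kappa(-1)^l\binom\kappa l f(\tilde t_{i+l}),\qquad i=1,\dots,n.
$$

## 3. Main results

### 3.1. SPDE driven by $Q_1$-Wiener process

We first estimate the covariance of the noise inside the window, and then fit $\theta$ to it. The covariance operator of $W_1^{Q_1}$ is
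$$
\Sigma_\theta=\theta_2^{-\alpha}\rho_\nu^{-1}L_{V_\theta}^{-\alpha}\rho_\nu^{-1}.
$$
Take $\chi\in C_c^\infty(\mathcal O)$ with $\chi=1$ on a disc $\mathcal O_1$. For $k\in\{1,\dots,m\}^2$, put $f_k=2\chi\sin(\pi k_1y)\sin(\pi k_2z)$. Let $D_j$ be the square of side $1/M$ centred at $x_j$, and define
$$
\hat x_k(t)=\sum_jX_t(x_j)\int_{D_j}f_k,\qquad 
\hat\Sigma_{kl}=\frac1{\binom{2\kappa-2}{\kappa-1}\epsilon^2n\Delta_n}\sum_{i=1}^n\nabla_i\hat x_k\,\nabla_i\hat x_l .
$$
For large $N$, which we assume in all upper bounds, $\hat\Sigma_{kl}$ depends only on the data (1.2). The contrast function is
$$
U_{n,m}(\theta)=\sum_{k,l}\big(\hat\Sigma_{kl}-\langle\Sigma_\theta f_k,f_l\rangle\big)^2 .
$$

**Proposition 3.1.** Under [A1] and [A2], $\mathbb E_{\theta,\xi}\,U_{n,m}(\theta)\le Cm^{12}/n$ uniformly in $\theta\in\Theta$, $\xi$ and $m$.

The next theorem converts an error in the covariance into an error in the coefficient.

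**Theorem 3.2.** For every non-empty open set $\mathcal O\subset D$ there is $C=C(\mathcal O,\alpha,s,b,\delta)$ such that, for all $V_1,V_2\in\mathcal V_s$ and $K\ge1$,
$$
\|V_1-V_2\|\le e^{CK}\big\|1_{\mathcal O}(L_1^{-\alpha}-L_2^{-\alpha})1_{\mathcal O}\big\|+CK^{-s}\|V_1-V_2\|_{H^s}. \tag{3.1}
$$

Let $\hat\theta=(\hat\theta_0,\hat\nu)$ be a measurable minimizer of $U_{n,m}$ over $\Theta$, with $m=\lceil n^{1/24}\rceil$.

**Theorem 3.3.** Let $\mathcal O\subset D$ be any non-empty open set.

(a) Under [A1] and [A2], there are $C,c>0$ such that
$$
\sup_{\theta\in\Theta,\,\xi}\mathbb E_{\theta,\xi}\|\hat\theta_0-\theta_0\|\le C(\log N)^{-s},\qquad 
\sup_{\theta\in\Theta,\,\xi}\mathbb E_{\theta,\xi}|\hat\nu-\nu|\le CN^{-c}.
$$

(b) Suppose that $D_\delta\setminus\mathcal O$ contains an open disc. Fix $\nu\in\Xi$, and fix $\xi$ which satisfies [A1] and is real analytic on that disc. There is $c>0$ such that, for all $N,M\ge2$ and $\epsilon\in(0,1]$,
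$$
\inf_{\tilde\theta_0}\ \sup_{\theta_0:\,(\theta_0,\nu)\in\Theta}\mathbb E_{\theta,\xi}\|\tilde\theta_0-\theta_0\|\ge c\,\{\log(NM/\epsilon)\}^{-s}.
$$
The infimum is over all estimators based on (1.2), which may use $\nu$ and $\xi$.

**Remark 1.** Under [A2] the two bounds have the same order. A polynomially small noise therefore does not improve the rate, in contrast to Theorem 3.3 (b)-(i) of [18]. The proof of (b) also shows that, for such windows, $e^{CK}$ in (3.1) cannot be replaced by $e^{o(K)}$.

**Theorem 3.4.** Assume [A1] and [A2], and let $\mathcal F$ be a finite dimensional subspace of $H^s(D)$. There is a fixed $m$ such that a measurable minimizer $\check\theta$ of $U_{n,m}$ over $\Theta_{\mathcal F}=\{\theta\in\Theta:\theta_0\in\mathcal F\}$ satisfies
$$
\sup_{\theta\in\Theta_{\mathcal F},\,\xi}\mathbb E_{\theta,\xi}\big[\|\check\theta_0-\theta_0\|^2+|\check\nu-\nu|^2\big]\le C/n .
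$$

**Remark 2.** This is the rate that [18] obtains for a constant $\theta_0$ from data on all of $D$, when $(n\epsilon^2)^{-1}$ is bounded. We do not claim efficiency. The proof of Theorem 3.2 uses the shape of $D$ and the constancy of $V$ near $\partial D$, and its constant is not explicit.

### 3.2. SPDE driven by $Q_2$-Wiener process

For the second noise, even a continuous record in the window is insufficient.

**Theorem 3.5.** Suppose that $D_\delta\setminus\mathcal O$ contains an open disc, and fix $\nu\in\Xi$ and $\mu_0$. There are $(\theta_0^{(j)},\nu)\in\Theta$ with $\theta_0^{(1)}\ne\theta_0^{(2)}$, and smooth initial values $\xi^{(j)}$, positive in $D$ and satisfying [A1], with the following property. For every $\epsilon\in(0,1]$, the two laws of $\{X_t(x):t\in[0,1],\,x\in\mathcal O\}$ have total variation distance at most $1/2$.

In particular, when $\xi$ is unknown, $\theta_0$ has no consistent estimator.

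## 4. Proofs

The following conventions are used below.

1. The constants $C,c>0$ may change from line to line. They are uniform over the classes of potentials and parameters, and do not depend on $N,M,\epsilon$.
2. $a\lesssim a'$ means $a\le Ca'$.
3. For $v\in\mathbb R^2$, $\langle v\rangle=1+|v|$ and $v^\perp=(-v_2,v_1)$. The first notation is also used for scalars.

### 4.1. Proofs of Proposition 3.1, Theorems 3.3 and 3.4

**Proof of Proposition 3.1.** Put $g_k=\rho_\nu^{-1}f_k$. By (2.3),
$$
\hat x_k(t)=a_k(t)+\epsilon\langle Z_t,g_k\rangle+\epsilon\zeta_k(t),
$$
where $a_k=\mathbb E\hat x_k$ and $\zeta_k$ is the quadrature error. By (2.5), $\mathbb E\zeta_k(t)^2\lesssim M^{-2\alpha}\le n^{-2}$. The $\kappa$-th time derivative of $\mathbb EX_t(x)$ is bounded on $[1/2,1]\times D$. Hence $|\nabla_ia_k|\lesssim n^{-\kappa}\lesssim\epsilon/n$, by [A2] and the choice of $\kappa$. Moreover,
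$$
\langle Z_t,g_k\rangle=\beta_k(t)-\int_0^t\langle Z_\tau,\mathsf Ag_k\rangle\,\mathrm d\tau,\qquad\|\mathsf Ag_k\|\lesssim m^2,
$$
where $(\beta_k)$ is a Brownian motion with covariance matrix $(\langle\Sigma_\theta f_k,f_l\rangle)$.

Thus $\epsilon^{-1}\nabla_i\hat x_k-\nabla_i\beta_k$ is Gaussian with second moment $O(m^4n^{-2})$. Replacing $\epsilon^{-1}\hat x$ by $\beta$ changes $\hat\Sigma_{kl}$ by $O(m^4n^{-1/2})$ in $L^2(P)$. After this replacement, $\hat\Sigma_{kl}$ is an average of $n$ variables which are $\kappa$-dependent, have mean $\langle\Sigma_\theta f_k,f_l\rangle$ and have bounded variance. Each of the $m^4$ terms of $U_{n,m}(\theta)$ therefore has expectation $O(m^8/n)$. ∎

**Lemma 4.1.** Let $V_1,V_2\in\mathcal V_s$, $h=V_1-V_2$ and $\lambda\ge1$. For $\phi,\psi\in C_c^\infty(D)$ put
$$
q_j(\phi,\psi)=\lambda^{2\alpha}\langle L_j^{-\alpha}(\phi e^{i\lambda y}),\psi e^{i\lambda y}\rangle .
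$$
If $\|\phi\|_{C^4},\|\psi\|_{C^4}\le1$, then
$$
q_j(\phi,\psi)=\langle\phi,\psi\rangle+O(\lambda^{\alpha-1}), \tag{4.1}
$$
$$
q_2(\phi,\psi)-q_1(\phi,\psi)=\alpha\lambda^{-2}\{\langle h\phi,\psi\rangle+O(\lambda^{-1}\|h\|)\}. \tag{4.2}
$$

*Proof.* We have $\|(L_j-\lambda^2)(\phi e^{i\lambda y})\|\lesssim\lambda$. For $t\ge b^{-1}$,
$$
|t^{-\alpha}-\lambda^{-2\alpha}|\lesssim\lambda^{-2\alpha-2}|t-\lambda^2|+\lambda^{-4}|t-\lambda^2|^2 .
$$
The spectral theorem and polarization give (4.1).

Let $\mu=\lambda^2+\sigma^2$ and $\phi_1=\phi+2i\lambda\mu^{-1}\partial_y\phi$. Then
$$
(L_j+\sigma^2)(\phi_1e^{i\lambda y})=(\mu\phi+\phi_2)e^{i\lambda y},\qquad \phi_2=4\lambda^2\mu^{-1}\partial_y^2\phi+L_j\phi_1 .
$$
Since $\|\phi_2\|_{H^1}\lesssim1$, we have $\|\phi_2e^{i\lambda y}\|_{H^{-1}}\lesssim\lambda^{-1}$. The resolvents are uniformly bounded from $H^{-1}$ to $H_0^1\subset L^4$, so
$$
\|\mu(L_j+\sigma^2)^{-1}(\phi e^{i\lambda y})-\phi e^{i\lambda y}\|_{L^4}\lesssim\lambda^{-1}.
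$$
Insert this into (2.6), for both $\phi$ and $\psi$, and use $c_\alpha\int_0^\infty\sigma^{1-2\alpha}\mu^{-2}\mathrm d\sigma=\alpha\lambda^{-2-2\alpha}$. This gives (4.2). ∎

**Lemma 4.2.** Let $\theta,\theta'\in\Theta$ have potentials $V_1,V_2$. Put $h=V_1-V_2$ and $d=\|\chi(\Sigma_\theta-\Sigma_{\theta'})\chi\|$. There is a constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$,
$$
|\nu-\nu'|+\|1_{\mathcal O_1}(L_1^{-\alpha}-L_2^{-\alpha})1_{\mathcal O_1}\|\lesssim\lambda^2d+\lambda^{-2}\|h\|. \tag{4.3}
$$

*Proof.* Let $\varrho=\theta_2^{-\alpha/2}\rho_\nu^{-1}$, define $\varrho'$ likewise, and fix a real $\phi\in C_c^\infty(\mathcal O_1)$ with $\phi\ne0$. Then $|q_1(\varrho\phi,\varrho\phi)-q_2(\varrho'\phi,\varrho'\phi)|\lesssim\lambda^2d$. Replace $q_2$ by $q_1$ using (4.2), and apply (4.1) to the pair $(\varrho-\varrho')\phi$, $(\varrho+\varrho')\phi$. We obtain
$$
\Big|\int(\varrho^2-\varrho'^2)\phi^2\Big|\lesssim\lambda^2d+\lambda^{-2}\|h\|+\lambda^{\alpha-1}|\nu-\nu'| .
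$$
Translating $\phi$ by $(t,0)$ or $(0,t)$, with a small fixed $t>0$, multiplies $\int\varrho^2\phi^2$ by $e^{-t\theta_1/\theta_2}$ or $e^{-t\eta_1/\theta_2}$. Hence $\nu$ is a Lipschitz function of these three integrals. For large $\lambda$ the last term above is absorbed, which bounds $|\nu-\nu'|$. The operator bound follows from $L_1^{-\alpha}=\varrho^{-1}\Sigma_\theta\varrho^{-1}$. ∎

**Proof of Theorem 3.3.** (a) Use the notation of Lemma 4.2 with $\theta'=\hat\theta$. Let $P_m$ be the projection onto the $m^2$ sine functions which define the $f_k$. Since $U_{n,m}(\hat\theta)\le U_{n,m}(\theta)$,
$$
d\le2U_{n,m}(\theta)^{1/2}+2\|(1-P_m)\chi(\Sigma_\theta-\Sigma_{\hat\theta})\chi\|. \tag{4.4}
$$
The operators $\chi\Sigma_\theta\chi$ are uniformly bounded from $L^2$ to $\mathscr D((-\Delta)^\alpha)$, so the last term is $O(m^{-2\alpha})$. Proposition 3.1 gives $\mathbb Ed\lesssim n^{-\alpha/12}$.

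Optimizing $\lambda$ bounds the left side of (4.3) by $Cd^{1/2}$. Hence $\mathbb E|\hat\nu-\nu|\lesssim n^{-\alpha/24}$, and Theorem 3.2 for the window $\mathcal O_1$ gives
$$
\mathbb E\|h\|\lesssim e^{CK}n^{-\alpha/24}+K^{-s}.
$$
Take $K=c\log n$ with a small $c$. The result follows because $\log n\asymp\log N$ and $\|\hat\theta_0-\theta_0\|\lesssim\|h\|+|\hat\nu-\nu|$.

(b) Let $\mathcal B$ be a smaller concentric disc, of radius $4r_0$, with polar coordinates $(r,\varphi)$. Take a real $a\in C_c^\infty((0,r_0))$ with $a\ne0$, and a large integer $K$. Put
$$
h=c_0K^{-s}a(r)\cos K\varphi,\qquad L_\pm=-\Delta\pm h .
$$
For small $c_0$ we have $\pm h\in\mathcal V_s$, $|h|\le1$ and $\|h\|\asymp K^{-s}$.

Suppose that $f\in L^2(D)$ and that $f|_{\mathcal B}$ contains only angular modes $e^{il\varphi}$ with $|l|<K/2$. We claim that, for every $F$ bounded and holomorphic on $\{\operatorname{Re}\zeta\ge1\}$,
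$$
\|\{F(L_+)-F(L_-)\}f\|_{L^2(D\setminus\mathcal B)}\lesssim e^{-cK}\|f\|\sup|F|. \tag{4.5}
$$

*Proof of (4.5).* Let $\mathsf U$ be the unitary operator on $L^2(\mathcal B)$ which multiplies the mode $l$ by $(-1)^j$ when $-K/2\le l-jK<K/2$. It commutes with $\Delta$, anticommutes with $h$, and fixes $f$.

Let $\operatorname{Re}\zeta=1$ and $u=(L_+-\zeta)^{-1}f$. Then $(L_--\zeta)\mathsf Uu=f$ on $\mathcal B$. The function $w=\mathsf Uu-u$ contains only modes $|l|\ge K/2$, and $(-\Delta-\zeta)w=0$ on the annulus $r_0<r<4r_0$. Let $\psi=e^{Kg/4}-1$ on this annulus, where $g$ is the distance to its boundary. Since $4r_0\le1/2$, integration by parts over the annulus gives
$$
K^2\|\psi w\|^2\le\|\nabla(\psi w)\|^2=\|\psi w\|^2+\|w\nabla\psi\|^2\le\Big(1+\frac{K^2}8\Big)\|\psi w\|^2+\frac{K^2}8\|w\|^2 .
$$
Consequently $\|w\|_{H^1(2r_0<r<3r_0)}\lesssim e^{-cK}\|u\|$.

Take a cutoff $\chi_1$ equal to $1$ for $r\le2r_0$ and to $0$ for $r\ge3r_0$. Then $u+\chi_1w$ equals $u$ outside $\mathcal B$, and
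$$
(L_--\zeta)(u+\chi_1w)=f-[\Delta,\chi_1]w .
$$
Both resolvents have norm $O(|\zeta|^{-1})$. So their difference, applied to $f$, is $O(e^{-cK}|\zeta|^{-2}\|f\|)$ in $L^2(D\setminus\mathcal B)$. Cauchy's formula on $\operatorname{Re}\zeta=1$ gives (4.5) for $F(\zeta)/(1+t\zeta)$, and we let $t\downarrow0$.

We now compare the two Gaussian laws of the vector $(\rho_\nu(x_j)X_{t_i}(x_j))$. Apply (4.5) to (2.4), with $f$ supported outside $\mathcal B$. The difference of the covariance kernels has operator norm $O(e^{-cK})$ on $L^2(D\setminus\mathcal B)$, uniformly in $t,t'$. It is uniformly $\alpha$-Hölder by (2.5). Testing against indicators of small squares shows that it is $O(e^{-cK})$ pointwise on $\mathcal O\times\mathcal O$, with a smaller $c$.

By analyticity, the modes $|l|\ge K/2$ of $\rho_\nu\xi$ on $\mathcal B$ have norm $O(e^{-cK})$. By (4.5), the two means differ by $O(e^{-cK})$ in $L^2(D\setminus\mathcal B)$. Their $C^\alpha$ norms are $O(N)$ for $t\ge1/N$, so they differ by $O(Ne^{-cK})$ pointwise on $\mathcal O$.

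It remains to bound the covariance matrices from below. Given a real vector $\mathbf c=(c_{ij})$, let
$$
v(t,x)=\sum_{i,j}c_{ij}\,\psi_0\big(N(t-t_i),M(x-x_j)\big),
$$
where $\psi_0$ is smooth, is supported in the ball of radius $1/2$, and satisfies $\psi_0(0)=1$. Put $G=\int_0^1\langle\mathsf A^{\alpha/2}(\partial_t+\mathsf A)v,\mathrm dB_t\rangle$. Then $\mathbb E[GZ_t(x)]=v(t,x)$ and $\mathbb EG^2\lesssim(NM)^6|\mathbf c|^2$. By the Schwarz inequality,
$$
\operatorname{Var}\sum c_{ij}Z_{t_i}(x_j)\gtrsim(NM)^{-6}|\mathbf c|^2 .
$$

The data have dimension at most $NM^2$. The Kullback–Leibler divergence between the two laws is therefore at most $(NM/\epsilon)^Ce^{-cK}$. It is below $1/2$ for $K=\lceil C'\log(NM/\epsilon)\rceil$ with a large $C'$. The two reaction coefficients are at distance $2\theta_2\|h\|\asymp K^{-s}$, and Le Cam's two point bound completes the proof. ∎

**Proof of Theorem 3.4.** Use Lemma 4.2 with $\theta'=\check\theta$. Now $h\in\mathcal F+\mathbb R$, and all norms on this space are equivalent. We fix $K$ large in (3.1), and then $\lambda$ large in (4.3), and obtain $\|h\|_\infty+|\nu-\check\nu|\lesssim d$.

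By (2.6), $L_1^{-\alpha}-L_2^{-\alpha}$ maps $L^2$ to $H_0^1$ with norm $O(\|h\|_\infty)$. Hence the last term of (4.4), written for $\check\theta$, is
$$
O\big(m^{-\alpha}(\|h\|_\infty+|\nu-\check\nu|)\big)=O(m^{-\alpha}d).
$$
For a large fixed $m$ this gives $d^2\lesssim U_{n,m}(\theta)$, and Proposition 3.1 applies. ∎

### 4.2. Proof of Theorem 3.5

Take a smooth real $\psi\ne0$ with compact support in the disc, and a small $a>0$. Put
$$
g_1=\sin\pi y\,\sin\pi z,\qquad g_2=g_1+a\psi,\qquad V_1=0,\qquad V_2=a(\Delta\psi+2\pi^2\psi)/g_2 .
$$
Then $0\neq V_2\in\mathcal V_s$ and $L_jg_j=2\pi^2g_j$. With $\xi^{(j)}=c\rho_\nu^{-1}g_j$, the two means agree on $\mathcal O$ at all times. It suffices to compare the processes $Z^{(1)},Z^{(2)}$ in (2.3), which do not depend on $\epsilon$.

Drive both by the same $B$. Their difference $w=Z^{(1)}-Z^{(2)}$ solves $\partial_tw=\theta_2\Delta w+\theta_2V_2Z^{(2)}$ with $w_0=0$. Hence $\mathbb E\int_0^1\|w_t\|_{H^2}^2\mathrm dt\lesssim a^2$.

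Let $\chi_2$ be smooth, equal to $0$ on $\operatorname{supp}\psi$ and to $1$ outside the disc. The process $Z^{(1)}-\chi_2w$ equals $Z^{(2)}$ on $\mathcal O$. It solves the equation of $Z^{(1)}$ with $B_t$ replaced by $B_t+\int_0^tG_\tau\mathrm d\tau$, where
$$
G=\theta_2(\mu_0-\Delta)^{\alpha/2}[\Delta,\chi_2]w
$$
is adapted and $\mathbb E\int_0^1\|G_t\|^2\mathrm dt\lesssim a^2$. Switch $G$ off when $\int_0^t\|G_\tau\|^2\mathrm d\tau$ reaches $a$. This happens with probability $O(a)$. By Girsanov's theorem and Pinsker's inequality, the total variation distance is at most $Ca+\sqrt a/2$, which is below $1/2$ for small $a$. ∎

## Appendix

This appendix proves Theorem 3.2. We dilate the square so that $D=(0,\pi)^2$ and $D_\delta=[\delta,\pi-\delta]^2$, keep the names of the dilated classes, and write $x=(x_1,x_2)$. Decreasing $\delta$ only enlarges $\mathcal V$. We may therefore fix concentric discs $\mathcal B_j$ of radius $jr_0$, $j=1,\dots,4$, with $\overline{\mathcal B}_4\subset\mathcal O\cap D_\delta$.

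Potentials are extended evenly in each variable to $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Since they are constant near $\partial D$, this preserves $H^s$ norms up to constants. Integrals over $\mathbb T^2$ use the normalized measure, and $\hat h(v)=\int_{\mathbb T^2}he^{-iv\cdot x}$.

### A.1. Reduction to a dominant frequency

For $\Lambda\in\{1,2,4,\dots\}$, let $\|h\|_\Lambda^2=\sum_{\Lambda/2<|v|\le\Lambda}|\hat h(v)|^2$, where $v=0$ is included if $\Lambda=1$. Put
$$
\|h\|_*=\max_\Lambda\Lambda^{-3/4}\|h\|_\Lambda .
$$
We call a maximizing $\Lambda$ a dominant frequency of $h$.

**Proposition A.1.** Let $V_1\ne V_2$ belong to $\mathcal V$ and agree on $\mathcal B_3$. If $\Lambda$ is a dominant frequency of $V_1-V_2$, then
$$
\|V_1-V_2\|_*\le e^{C\Lambda}\|1_{\mathcal B_3}(L_1^{-\alpha}-L_2^{-\alpha})1_{\mathcal B_3}\| .
$$

**Proof of Theorem 3.2.** Let $h=V_1-V_2$ and $d_1=\|h\|_{L^2(\mathcal B_3)}$, and let $d_0$ be the operator norm in (3.1). Take $\chi_0\in C_c^\infty(\mathcal B_4)$ equal to $1$ on $\mathcal B_3$. By (4.2) with $\phi=\chi_0e^{-iv\cdot x}$ and $\psi=\chi_0$, the $v$-th Fourier coefficient of $\chi_0^2h$ is $O(\langle v\rangle^4(\lambda^4d_0+\lambda^{-1}\|h\|))$. We use this for $|v|\le\ell$ with $\lambda=\ell^6$, and use the $H^1$ norm for $|v|>\ell$. Thus
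$$
d_1\lesssim\ell^{29}d_0+\ell^{-1}\|h\|_{H^s},\qquad\ell\ge1. \tag{A.1}
$$

Let $\tilde V_2\in\mathcal V$ equal $V_1$ on $\mathcal B_3$ and $V_2$ elsewhere, and put $\tilde h=V_1-\tilde V_2$. The resolvents in (2.6) map $L^2$ to $L^4$ with norm $O((1+\sigma)^{-1})$. Hence $\|L_{\tilde V_2}^{-\alpha}-L_2^{-\alpha}\|\lesssim d_1$.

If $\tilde h$ has a dominant frequency $\Lambda\le K$, Proposition A.1 gives $\|\tilde h\|_*\lesssim e^{CK}(d_0+d_1)$. Otherwise $\|\tilde h\|_*\lesssim K^{-3/4}(K^{-s}\|h\|_{H^s}+d_1)$. In both cases, splitting $h$ at frequency $K$ yields
$$
\|h\|\lesssim K^{3/4}\|\tilde h\|_*+d_1+K^{-s}\|h\|_{H^s}\lesssim e^{C'K}(d_0+d_1)+K^{-s}\|h\|_{H^s}.
$$
Now use (A.1) with $\ell=K^se^{C'K}$. ∎

From now on $V_1,V_2$ are as in Proposition A.1, and
$$
h=\frac{V_1-V_2}{\|V_1-V_2\|_*},\qquad d=\frac{\|1_{\mathcal B_3}(L_1^{-\alpha}-L_2^{-\alpha})1_{\mathcal B_3}\|}{\|V_1-V_2\|_*}.
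$$
Then $\|h\|_*=1$ and $\|h\|_{H^{-7/8}(\mathbb T^2)}\lesssim1$. Within distance $\delta$ of the lines $x_1\in\pi\mathbb Z$ and $x_2\in\pi\mathbb Z$, the function $h$ equals a constant $h_\partial$, and $|h_\partial|\lesssim1$.

### A.2. From the fractional power to the resolvent

**Lemma A.1.** Let $T(\sigma)=1_{\mathcal B_1}(L_1+\sigma^2)^{-1}h(L_2+\sigma^2)^{-1}1_{\mathcal B_1}$, and suppose $d\le1$. For each $Y\ge1$ there is $c_Y>0$ such that
$$
\|T(\sigma)\|\le C(d^{c_Y}+e^{-Y\sigma}),\qquad\sigma\ge1,
$$
where $C$ does not depend on $Y$.

*Proof.* For $|\arg\sigma|\le\pi/4$, the quadratic form of $L_j+\sigma^2$ has modulus at least $c(\|u\|_{H^1}^2+|\sigma|^2\|u\|^2)$. This remains true after conjugation by $\exp(c'|\sigma|\operatorname{dist}(x,\mathcal B_1))$ for small $c'$ (the Combes–Thomas argument). Hence $(L_j+\sigma^2)^{-1}1_{\mathcal B_1}$ maps $L^2$ to $H^1(D\setminus\overline{\mathcal B}_2)$ with norm $O(e^{-c|\sigma|})$. Since $h=0$ on $\mathcal B_3$ and $H^1\cdot H^1\subset H^{7/8}$, there is $c_0\in(0,r_0)$ with
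$$
\|T(\sigma)\|\lesssim e^{-2c_0|\sigma|},\qquad|\arg\sigma|\le\pi/4 .
$$

Put $G(t)=\int_0^\infty e^{-t\sigma}\sigma^{1-2\alpha}T(\sigma)\,\mathrm d\sigma$. By rotating the ray of integration, $G$ extends to a bounded holomorphic function on
$$
\Omega=\bigcup_{|\vartheta|\le\pi/4}\{t:\operatorname{Re}(te^{i\vartheta})>-c_0\}.
$$
Thus $\Psi(t)=G(t)+G(-t)$ is bounded and holomorphic on the star-shaped domain $\Omega\cap(-\Omega)$. This domain contains $(-c_0,c_0)$ and the contour $\Gamma$ formed by the rays $\arg t=\pm3\pi/4$, oriented upwards.

For $f\in L^2(\mathcal B_1)$, let $u_\sigma=(L_1+\sigma^2)^{-1}h(L_2+\sigma^2)^{-1}f$. On $\mathcal B_3$, the function $\cosh(t\sigma)u_\sigma$ is annihilated by $\partial_t^2+L_1$. By finite speed of propagation, it equals $\cos(t\sqrt{L_1})1_{\mathcal B_3}u_\sigma$ on $\mathcal B_1$ for real $|t|<c_0$. Therefore
$$
\Psi(t)f=2\cdot1_{\mathcal B_1}\cos(t\sqrt{L_1})\,1_{\mathcal B_3}\int_0^\infty\sigma^{1-2\alpha}u_\sigma\,\mathrm d\sigma .
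$$
By (2.6), $\|\Psi(t)\|\le2d/c_\alpha$ on $(-c_0,c_0)$. The two constants theorem gives $\|\Psi(t)\|\le Cd^{c_Y}$ for $t\in\Gamma$ with $|t|\le2Y$.

On the ray $\arg t=\pm3\pi/4$, represent $G$ by the integral over $\arg\sigma=\mp\pi/4$. Fubini's theorem and Cauchy's formula give
$$
\frac1{2\pi i}\int_\Gamma e^{t\sigma}G(t)\,\mathrm dt=\sigma^{1-2\alpha}T(\sigma),\qquad\sigma>0 .
$$
The same integral with $G(-t)$ vanishes, because $G(-t)$ is bounded and holomorphic to the left of $\Gamma$. So $G$ may be replaced by $\Psi$. Splitting the integral at $|t|=2Y$ proves the lemma. ∎

### A.3. Waves generated in the window

Put $h^\sharp(v)=\sum_{l\in\mathbb Z^2}\langle l\rangle^{-4}|\hat h(v-l)|$. By Minkowski's inequality, $\sum_{|v|\le\varrho}h^\sharp(v)^2\lesssim\varrho^{3/2}$ for $\varrho\ge1$. We shall use the following consequence: for $\lambda,\tau,\varrho\ge1$,
$$
\sum_{\substack{p,q\in\mathbb Z^2,\ |p|,|q|\le\lambda\\ ||p|-|q||\le\tau,\ |p-q|\le\varrho}}h^\sharp(p-q)^2\lesssim\tau\lambda^2\varrho^{1/2}. \tag{A.2}
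$$
Indeed, for a given $v=p-q$, the inequality $|2p\cdot v-|v|^2|\le2\tau\lambda$ leaves $O(\tau\lambda^2/\langle v\rangle)$ choices of $p$.

Fix a smooth $\chi_*\ge0$ on $\mathbb T^2$ which is supported in $\mathcal B_1$ and is not identically zero. Let $\mathcal E\subset S^1$ consist of the coordinate directions and of the directions of all half-lines which miss $\{\chi_*>0\}$. This set is finite. Indeed, irrational half-lines are dense, and a closed geodesic with primitive direction $v$ is $2\pi/|v|$-dense.

For $e\in S^1\setminus\mathcal E$, define
$$
\Phi_e(x)=\int_0^\infty\exp\Big(-\int_0^t\chi_*(x-\tau e)\,\mathrm d\tau\Big)\mathrm dt .
$$
By compactness, the integrand and its derivatives decay exponentially in $t$, locally uniformly in $e$. So $\Phi$ is smooth in $(x,e)$, and differentiation gives
$$
e\cdot\nabla\Phi_e=1-\chi_*\Phi_e. \tag{A.3}
$$
We write $\Phi_p=\Phi_{p/|p|}$.

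Let $S$ run over the four matrices $\operatorname{diag}(\pm1,\pm1)$, and put $Jf=\sum_S(\det S)f\circ S$. Fix $\gamma\in(0,1]$ and a compact set $\mathcal K\subset\{\omega\in\mathbb R^2\setminus\{0\}:\omega/|\omega|\notin\mathcal E\}$. Let $\mathcal P$ be the set of pairs $p,q\in\mathbb Z^2\cap\lambda\mathcal K$ with $||p|-|q||\le1$. For such a pair, put $k_p=|p|e^{i\gamma/\lambda}$ and
$$
w=e^{ip\cdot x+i(k_p-|p|)\Phi_p},\qquad w'=e^{-iq\cdot x-i(k_p-|q|)\Phi_q},\qquad I(p,q)=\int_{\mathbb T^2}h\,w\,Jw'. \tag{A.4}
$$

**Lemma A.2.** There are $C$ and $\lambda_0$, depending on $\gamma$ and $\mathcal K$, with the following property. For every $\eta>0$ there is $C_\eta$ such that, if $\lambda\ge\lambda_0$ and $d\le e^{-C_\eta\lambda}$, then
$$
\|I\|_{\ell^2(\mathcal P)}\le\eta\lambda^{5/4}+C\lambda,\qquad\max_{\mathcal P}|I|\le\eta\lambda^{5/4}+C\lambda^{-1/4}.
$$

*Proof.* Call $a$ a packet at $p$ if $|\hat a(l)|\lesssim\langle l-p\rangle^{-4}$. Then $|\widehat{ha}(l)|\lesssim h^\sharp(l-p)$. A product of packets at $p$ and $p'$ is a packet at $p+p'$. The functions $w$ and $w'$ are packets at $p$ and $-q$. By (A.3),
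$$
(-\Delta-k_p^2)w=f+O(1),\qquad f=-2|p|(k_p-|p|)\chi_*\Phi_pw,
$$
uniformly on $\mathbb T^2$. Likewise $(-\Delta-k_p^2)w'=f'+O(1)$, with $f'=-2|q|(k_p-|q|)\chi_*\Phi_qw'$. Both $f/\lambda$ and $f'/\lambda$ are packets supported in $\mathcal B_1$.

Let $\zeta$ lie in the rectangle $|\operatorname{Re}\zeta|\le1$, $\gamma/(2\lambda)\le\operatorname{Im}\zeta\le\pi/2$, and put $k=|p|e^\zeta$. Let $R_j=(-\Delta+V_j-k^2)^{-1}$ on $\mathbb T^2$, where $V_0=0$. Since $||l|^2-k^2|\gtrsim(\lambda+|l|)\langle|l|-\operatorname{Re}k\rangle$, we have for large $\lambda$
$$
\|R_j\|\lesssim\lambda^{-1},\qquad\|R_0\|_{L^2\to H^1}\lesssim1,\qquad\|R_0\|_{L^2\to L^\infty}\lesssim\lambda^{-1/2}.
$$
Define the holomorphic $\ell^2(\mathcal P)$-valued function $F$ by
$$
F_{pq}(\zeta)=\int_{\mathbb T^2}h\,(R_1f)\,J(R_2f').
$$

*Step 1: a bound on the whole rectangle.* We can write
$$
R_1f=a+R_0g,\qquad R_2f'=a'+R_0g',\qquad\|g\|+\|g'\|\lesssim1, \tag{A.5}
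$$
where $a=R_0f$ and $a'=R_0f'$ are packets at $p$ and $-q$. This splits $F_{pq}$ into four terms.

The term containing $a$ and $a'$ is $O(\sum_Sh^\sharp(p-Sq))$. Its $\ell^2(\mathcal P)$ norm is $O(\lambda^{5/4})$ by (A.2). The term containing $g$ and $g'$ is bounded by $\|h\|_{H^{-1}}\|R_0g\cdot R_0Jg'\|_{H^1}\lesssim\lambda^{-1/2}$. The square of the term containing $a$ and $g'$ is at most a constant times
$$
\|R_0(ha)\|^2\lesssim\sum_l\frac{h^\sharp(l-p)^2}{(\lambda+|l|)^2\langle|l|-\operatorname{Re}k\rangle^2}\lesssim\lambda^{-1/2}. \tag{A.6}
$$
The other mixed term is treated in the same way. Since $\#\mathcal P\lesssim\lambda^3$, we get $\|F(\zeta)\|\le C\lambda^{5/4}$.

*Step 2: continuation from the top side.* There $k=i\sigma$ with $\sigma\asymp\lambda$. The functions $JR_1f$ and $JR_2f'$ are odd in each variable, so on $D$ they equal $(L_1+\sigma^2)^{-1}f$ and $(L_2+\sigma^2)^{-1}f'$. Hence
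$$
F_{pq}=(2\pi)^{-2}\int_Df\,T(\sigma)f'\,\mathrm dx .
$$
Given $Y$, Lemma A.1 (with a larger value in place of $Y$) shows that $\|F\|\le e^{-Y\lambda}$ on this side, provided that $d\le e^{-C'\lambda}$ with $C'$ large. The harmonic function
$$
H(\zeta)=\cos\Big(\frac\pi2\operatorname{Re}\zeta\Big)\sinh\Big(\frac\pi2\Big(\operatorname{Im}\zeta-\frac\gamma{2\lambda}\Big)\Big)\Big/\sinh\frac{\pi^2}4
$$
is at most $1$ on the top side and vanishes on the other three. Since $\log\|F\|$ is subharmonic, $\|F(\zeta)\|\le C\lambda^{5/4}e^{-Y\lambda H(\zeta)}$. At $\zeta_0=i\gamma/\lambda$ we have $H\ge c/\lambda$. A large $Y$ therefore gives $\|F(\zeta_0)\|\le\eta\lambda^{5/4}$.

*Step 3: comparison with $I$.* At $\zeta_0$ we have $k=k_p$, so (A.5) also holds with $a=w$ and $a'=w'$. The first of the four terms is now $I(p,q)$. The other three are $O(\lambda^{-1/4})$ by Step 1, which proves the second assertion.

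For the first assertion, note that $\operatorname{Re}k_p=|p|+O(1)=|q|+O(1)$. Sum the middle expression of (A.6) over $p$. The terms with $|l|\le C\lambda$ contribute $O(\lambda^{1/2})$, by (A.2) with dyadic $\tau$. The remaining terms contribute $O(\lambda^2\sum_{|v|\ge\lambda}|v|^{-4}h^\sharp(v)^2)=O(1)$. Each $p$ has $O(\lambda)$ partners $q$, and conversely. So the two mixed terms have $\ell^2(\mathcal P)$ norm $O(\lambda^{3/4})$. The term containing $g$ and $g'$ has $\ell^2(\mathcal P)$ norm $O(\lambda)$. ∎

### A.4. Proof of Proposition A.1

Suppose that the proposition is false. Then there is a sequence of pairs $(V_1,V_2)$ along which
$$
\|h\|_*=1,\qquad\|h\|_\Lambda^2=\Lambda^{3/2},\qquad\Lambda^{-1}\log(1/d)\to\infty .
$$
After passing to a subsequence, either $\Lambda$ is constant or $\Lambda\to\infty$.

**Case 1: $\Lambda$ is constant.** Along a further subsequence, $h$ converges in $H^{-1}$. We denote the limit by $h$ again. It is non-zero, vanishes on $\mathcal B_3$, and equals a constant $h_\partial$ near the lines $x_i\in\pi\mathbb Z$. Since $d\to0$, we may apply Lemma A.2 with $\gamma=1$, a fixed $\lambda$ and an arbitrary $\eta$. The limit therefore satisfies $\max_{\mathcal P}|I|\lesssim\lambda^{-1/4}$ for all large $\lambda$.

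Fix $v\in\mathbb Z^2\setminus\{0\}$ with $e_0=v^\perp/|v|\notin\mathcal E$. Let $\psi\in C_c^\infty(\mathbb R^2)$ be supported close to $e_0$. For a suitable $\mathcal K$ and large $\lambda$, the pair $(p,p-v)$ belongs to $\mathcal P$ whenever $\psi(p/\lambda)\ne0$. Hence
$$
\lambda^{-2}\sum_p\psi(p/\lambda)I(p,p-v)\to0\qquad(\lambda\to\infty). \tag{A.7}
$$
By (A.4), $w(x)w'(Sx)=a_{S,\lambda}(x,p/\lambda)e^{ip\cdot(x-Sx)}$, where the amplitudes $a_{S,\lambda}(x,\omega)$ are bounded in $C^\infty$ uniformly in $\lambda$.

Let $S$ differ from the identity. Near the support of $h-h_\partial$, the vector $x-Sx$ stays away from $2\pi\mathbb Z^2$. By Poisson summation, the weighted sum over $p$ tends to zero in $C^\infty$ there. The contribution of $h_\partial$ also tends to zero, because $|p-Sp|\gtrsim\lambda$.

For the identity, the amplitude converges in $C^\infty$ to $\exp(iv\cdot x-i(e\cdot v)\Phi_e(x))$, where $e=\omega/|\omega|$. So (A.7) gives
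$$
\int\psi(\omega)\int_{\mathbb T^2}h\,e^{iv\cdot x-i(e\cdot v)\Phi_e}\,\mathrm d\omega=0 .
$$
Letting $\psi$ concentrate at $e_0$, we obtain $\hat h(v)=\hat h(-v)=0$.

It follows that $\prod_{e\in\mathcal E}(e\cdot\nabla)$ annihilates $h$. It also annihilates the restriction of $h-h_\partial$ to $D$, which is a compactly supported distribution on $\mathbb R^2$. Taking the Fourier transform shows that $h=h_\partial$. Since $h$ vanishes on $\mathcal B_3$, we get $h=0$, a contradiction.

**Case 2: $\Lambda\to\infty$.** We claim that for every $\eta>0$ there is a finite union $\mathcal L$ of lines through the origin such that, for $\lambda=\Lambda/2,\Lambda,2\Lambda$,
$$
\limsup\ \lambda^{-3/2}\sum_{v\in\mathcal N}|\hat h(v)|^2\le\eta,\qquad\mathcal N=\{v\in\mathbb Z^2\setminus\mathcal L:\ \lambda/2<|v|\le\lambda\}. \tag{A.8}
$$

We first derive a contradiction from (A.8). Take a smooth function $\varphi$ on the circle, supported in $(-\delta,\delta)$, with $\hat\varphi(0)=1$. Since $\varphi(x_1)(h-h_\partial)=0$,
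$$
\hat h(v)=-\sum_{j\ne0}\hat\varphi(j)\,\hat h(v_1-j,v_2)\qquad\text{if }v_2\ne0 .
$$
Let $v\in\mathcal L$ satisfy $\Lambda/2<|v|\le\Lambda$ and $v_2\ne0$. For large $\Lambda$ and $0<|j|\le\sqrt\Lambda$, the point $(v_1-j,v_2)$ lies outside $\mathcal L$ and in one of the three shells. The terms with $|j|>\sqrt\Lambda$ are negligible. For $v_2=0$ we exchange the variables. By Minkowski's inequality, $\limsup\Lambda^{-3/2}\|h\|_\Lambda^2\le C\eta$, where $C$ depends only on $\varphi$. For small $\eta$ this contradicts $\|h\|_\Lambda^2=\Lambda^{3/2}$.

*Proof of (A.8).* We express $\hat h(v)$ as an average over pairs with $p-q=v$ and $|p|$ close to $|q|$. We shall choose $R\ge16$ large and then $\gamma$ small. Let $\mathcal L$ be the union of the lines spanned by lattice vectors of length at most $R/\gamma$.

For $1/2\le|\omega|\le1$, the directions of $t\omega^\perp\pm\omega$ are those of $\omega^\perp$ rotated by $\mp\arctan(1/t)$. So at most $2\#\mathcal E$ values $t\in[R,2R]$ give a direction in $\mathcal E$. Let $\mathcal I_\omega$ be the middle third of a longest subinterval free of these values. It has length at least $c_1R$, where $c_1=1/(6\#\mathcal E+3)$. For $t\in\mathcal I_\omega$, both directions stay away from $\mathcal E$, uniformly in $\omega$.

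Choose a continuous $\psi(\omega,\omega')\in[0,1]$ which equals $1$ on a fixed neighbourhood of the closure of all points $(\omega,t\omega^\perp)$ with $t\in\mathcal I_\omega$. We require that on its support $|\omega|\le2$, $R/4\le|\omega'|\le4R$, and the directions of $\omega'\pm\omega$ are not in $\mathcal E$. Choose also a continuous $\phi$ with $1_{[-1,1]}\le\phi\le1_{[-2,2]}$. For $v\in\mathcal N$ and $u\in v+2\mathbb Z^2$, set
$$
W(v,u)=\psi\Big(\frac v\lambda,\frac u\lambda\Big)\phi\Big(\frac{v\cdot u}{\gamma\lambda}\Big),\qquad W_v=\sum_uW(v,u).
$$

Let $g=\gcd(v_1,v_2)$, so that $g<\gamma\lambda/R$. The values of $v\cdot u$ form a progression of step $2g$. For each such value, $t=u\cdot v^\perp/|v|^2$ runs through a progression of step $2/g$. If $|v\cdot u|\le\gamma\lambda$ and $t\in\mathcal I_{v/\lambda}$, then $|u-tv^\perp|\le2$, and so $W=1$ for large $\lambda$. Hence, if $c_1R\ge2$,
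$$
W_v\ge\lfloor\gamma\lambda/g\rfloor\lfloor c_1Rg/2\rfloor\ge c_1\gamma R\lambda/8. \tag{A.9}
$$

Put $p=(u+v)/2$ and $q=(u-v)/2$. If $W\ne0$, then $||p|-|q||\le|v\cdot u|/|u|\le\gamma$, and $(p,q)\in\mathcal P$ for a set $\mathcal K$ independent of $\gamma$. The amplitudes in (A.4) are then $1+O_R(\gamma)$ in $C^4$. Therefore
$$
I_0(p,q):=\hat h(v)-\hat h(u_1,v_2)-\hat h(v_1,u_2)+\hat h(u)=I(p,q)+O_R\Big(\gamma\sum_Sh^\sharp(p-Sq)\Big).
$$
Averaging over $u$ with the weights $W/W_v$, we write
$$
\hat h(v)=T_1(v)-T_2(v)+T_3(v)+T_4(v),
$$
where $T_1,\dots,T_4$ are the averages of $I_0$, $\hat h(u)$, $\hat h(u_1,v_2)$ and $\hat h(v_1,u_2)$. All sums over $v$ below are over $\mathcal N$.

*The term $T_1$.* By Jensen's inequality, (A.9), Lemma A.2 and (A.2),
$$
\sum_v|T_1|^2\le\frac{C_R}{\gamma\lambda}\{\gamma^2\lambda^{5/2}+o(\lambda^{5/2})\}=\{C_R\gamma+o(1)\}\lambda^{3/2}.
$$

*The term $T_2$.* Fix $u$ with $|u|\ge R\lambda/4$. The convex set $\{v\in\mathbb R^2:|v|\le\lambda,\ |v\cdot u|\le2\gamma\lambda\}$ has area at most $32\gamma\lambda/R$. If its lattice points are not collinear, Pick's theorem bounds their number by $64\gamma\lambda/R+2$. If they are collinear and one of them lies in $\mathcal N$, their spacing exceeds $R/\gamma$. In both cases $W(v,u)\ne0$ for only $O(\gamma\lambda/R)$ points $v\in\mathcal N$. Thus, for large $\lambda$,
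$$
\sum_v|T_2|^2\le\frac C{\gamma R\lambda}\cdot\frac{\gamma\lambda}R\cdot(R\lambda)^{3/2}=CR^{-1/2}\lambda^{3/2},
$$
with $C$ independent of $R$ and $\gamma$.

*The terms $T_3$ and $T_4$.* We show that $\sum_v|T_3|^2=o(\lambda^{3/2})$ for fixed $R$ and $\gamma$. The proof for $T_4$ is the same. Fix a small $\varrho>0$.

If $|v_2|\le\varrho\lambda$ and $W\ne0$, then $|u_1|\le C_R\varrho\lambda$ for large $\lambda$. Here $(u_1,v_2)=p-Sq$ with $S=\operatorname{diag}(-1,1)$. By Jensen's inequality and (A.2), these $v$ contribute at most $C_R\gamma^{-1}\varrho^{1/2}\lambda^{3/2}$.

Now let $|v_2|>\varrho\lambda$, and put $\beta=v_2+v_1u_1/v_2$. For $u_2=v_2+2l$ we have $v\cdot u=v_2(\beta+2l)$. So $W\neq0$ forces $u_2=-v_1u_1/v_2+O(1)$. Hence, uniformly,
$$
\sum_{u_2}W(v,u)=\mathsf K\Big(\frac v\lambda,\frac{u_1}\lambda,\beta\Big)+o(1),
$$
where
$$
\mathsf K(\omega,t,\beta)=\psi\Big(\omega,\Big(t,-\frac{\omega_1t}{\omega_2}\Big)\Big)\sum_{l\in\mathbb Z}\phi\Big(\frac{\omega_2(\beta+2l)}\gamma\Big).
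$$
The function $\mathsf K$ is continuous, $2$-periodic in $\beta$, and independent of $\lambda$. It is a uniform limit of finite sums of products $\varphi_1(\omega)\varphi_2(t)e^{i\pi j\beta}$, with $\varphi_1$ continuous, $\varphi_2\in C_c^\infty((-5R,5R))$ and $j\in\mathbb Z$.

By the Schwarz inequality and (A.9), a uniform error $\eta'$ in this kernel changes $T_3$ by $O(\eta'\lambda^{3/4})$ in $\ell^2$. It is therefore enough to prove $\sum_v|E_j(v)|^2=o(\lambda^{7/2})$, the sum being over $|v_2|>\varrho\lambda$, where
$$
E_j(v)=\sum_{u_1\in v_1+2\mathbb Z}\varphi_2(u_1/\lambda)\,\hat h(u_1,v_2)\,e^{i\pi jv_1u_1/v_2}.
$$

Let $j\ne0$, and fix $v_2$ and the parity of $v_1$. Then $E_j$ is a trigonometric polynomial of degree $O(\lambda)$, evaluated at the points $\pi jv_1/v_2$. These points are $\pi/\lambda$-separated and lie in a bounded interval. The large sieve inequality gives
$$
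\sum_{v_1}|E_j(v)|^2\lesssim\lambda\sum_{|u_1|\le5R\lambda}|\hat h(u_1,v_2)|^2 .
$$
The sum over $v_2$ is $O(\lambda^{5/2})$.

Let $j=0$. Since $v_2\ne0$,
$$
E_0(v)=\int_{\mathbb T^2}(h-h_\partial)\,e^{-iv_2x_2}\sum_{u_1\in v_1+2\mathbb Z}\varphi_2(u_1/\lambda)e^{-iu_1x_1}.
$$
By Poisson summation, the inner sum and its derivatives decay faster than any power of $\lambda$ where $\operatorname{dist}(x_1,\pi\mathbb Z)\ge\delta/2$. This region contains a neighbourhood of the support of $h-h_\partial$, which is bounded in $H^{-1}$. So $E_0$ decays faster than any power of $\lambda$. Letting $\varrho\downarrow0$, we conclude that $\sum_v|T_3|^2=o(\lambda^{3/2})$.

Altogether, the left side of (A.8) is at most $CR^{-1/2}+C_R\gamma$. Choosing first $R$ and then $\gamma$ proves (A.8), and hence Proposition A.1. ∎
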